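# Nonlinear Probabilistic PCA from a Known Score with Twice the Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural nonlinear generalization of principal component analysis (PCA) keeps the encoder linear and lets the decoder be arbitrary. We ask whether the encoder can be learned efficiently from the score function, without fitting the decoder. The noise is modeled as Gaussian with unknown covariance, and the latent distribution is unrestricted.

For every smooth positive density whose score Jacobian has a finite fourth moment, a polynomial-time spectral method returns an encoder of dimension at most $(2+\gamma)r$, for any $0<\gamma\le1$. Up to sampling error, its second-order score matching loss is within a factor $O(\gamma^{-2})$ of the best loss in dimension $r$. In dimension $2r$ the factor is $O(r^2)$. The model need not be correct. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, dimension $(2-\gamma)r$ is unattainable in polynomial time, even when the model is correct.

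If the model holds and the decoder satisfies curvature and diversity conditions, we recover the $r$-dimensional latent space itself. Without the score, a $2r$-dimensional space nearly containing it can still be found for curved, well-conditioned polynomial decoders of fixed degree. General smooth decoders require exponentially many samples in $r$. The main tool is a stable version of a theorem of Flanders on spaces of low-rank matrices.

## 1 Introduction

High-dimensional data can often be rebuilt from a few of their linear projections. PCA finds these projections by one eigenvalue decomposition when the reconstruction is linear. Autoencoders allow nonlinear reconstruction, but training them is a nonconvex problem in which the encoder is tied to a high-dimensional decoder.

Tian, Wu and Feng (2025) proposed a way to separate the two. They regard reconstruction as a multiple response regression of the data on itself, $x=F(B^\top x)+\epsilon$, and use the score function to estimate $B$ without knowing $F$. Their Stein identities are valid for external responses, and Tian (2026) develops that case further. In the unsupervised case, however, $\epsilon$ is a function of $x$. For their first-order and second-order scores $s$ and $T$, integration by parts gives
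$$\mathbb E\{s(x)x^\top\}=I,\qquad \mathbb E\{x_kT(x)\}=0$$
for every regular density. These moments contain no information about $B$. Whether the score makes nonlinear PCA tractable is therefore left unanswered.

Several lines of work bear on this question. Girard and Iovleff (2011) fit linear encoders with nonlinear decoders by projection pursuit. Efficient methods with guarantees exist under algebraic restrictions (Hazan and Ma, 2016; Chen et al., 2022; González-Sanz et al., 2025). Other methods discard directions in which the data are independent Gaussian noise (Blanchard et al., 2006; Zahm et al., 2022). They retain every direction in which the decoder bends, which can be all of $\mathbb R^p$ even for a one-dimensional code.

The closest work comes from causal discovery. Rolland et al. (2022) observed that Gaussian noise coordinates give constant diagonal entries of the score Jacobian. Welch, Zhang and Uhler (2024) extended this to linearly mixed variables and proved identifiability. Their procedure solves nonconvex quadratic programs, and it has no polynomial running time bound or guarantee under misspecification.

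In this work, we show that the price of polynomial time is a factor of two in the dimension of the code, for Gaussian noise and a known score. Our main result compares the computed encoder with the best $r$-dimensional one, under only smoothness and a moment condition. A reduction from vertex cover shows that the factor two is optimal under the Unique Games Conjecture. The same threshold holds in Kullback–Leibler divergence for smooth strongly log-concave densities, with a polynomial loss of accuracy. We also give conditions for recovering $B$ itself, and study what remains possible when the score is unknown.

**Notations:** For a subspace $V\subseteq\mathbb R^p$, let $\Pi_V$ be its orthogonal projector and $Q_V=I-\Pi_V$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $A^\dagger$ for the pseudo-inverse, $\sigma_i(A)$ for the $i$-th largest singular value, and $\mathrm{tail}_a(A)^2=\sum_{i>a}\sigma_i(A)^2$. Leading eigenvectors are ordered by the absolute values of their eigenvalues. The derivative along $u$ is $\partial_u$. The letters $C,c$ denote positive absolute constants that may change between lines. Running times of our estimators count arithmetic operations and matrix decompositions.

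## 2 Unsupervised Response Model and PCA

### 2.1 Nonlinear Reconstruction Model

We consider
$$x=F(B^\top x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma)\ \text{ independent of } z=B^\top x. \tag{1}$$
Here $B\in\mathbb R^{p\times r}$ has orthonormal columns. The links $F=(f_1,\dots,f_p)^\top$, the covariance $\Sigma$ and the law of $z$ are unknown. The vector $B^\top\epsilon$ is both a function of $z$ and independent of $z$, so it vanishes. Thus $\Sigma B=0$ and $B^\top F(z)=z$.

We call $V$ an *exact encoder* if (1) holds with $\mathrm{span}(B)=V$. The whole space is always an exact encoder. The goal is to find a small one or, when none exists, a small subspace for which (1) is nearly true.

### 2.2 A Score-based Method for Latent Space Estimation

Except in Theorem 6, $x$ has a positive, twice continuously differentiable density $P$. Define
$$s(x)=-\nabla\ln P(x),\qquad H(x)=\nabla s(x)=s(x)s(x)^\top-T(x).$$
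The following lemma is a subspace form of the criterion of Rolland et al. (2022) and Welch et al. (2024).

**Lemma 1.** *A subspace $V$ is an exact encoder if and only if $Q_VH(x)Q_V$ does not depend on $x$. In that case this matrix equals $\Sigma^\dagger$, and $F(B^\top x)=x-\Sigma s(x)$ almost surely.*

In particular, every subspace containing an exact encoder is exact. Once the encoder is known, the score supplies the decoder.

We measure the fit of $V$ by
$$\mathcal L(V)=\min_\Lambda\mathbb E\|Q_V\{H(x)-\Lambda\}Q_V\|_F^2=\mathbb E\|Q_V\Delta Q_V\|_F^2,\qquad \Delta=\frac{H(x)-H(x')}{\sqrt2},$$
where $x'$ is an independent copy of $x$. This is the second-order score matching loss of the conditional law of $x$ given its code. It vanishes exactly when $V$ is an exact encoder.

Let $\mathcal L_r=\min_{\dim V\le r}\mathcal L(V)$. By Lemma 1, $\mathcal L_r\le\mathbb E\|\nabla^2\ln(P/P_0)\|_F^2$ for every smooth positive density $P_0$ satisfying (1) with rank $r$.

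From $2n$ observations we form independent copies $\Delta_1,\dots,\Delta_n$ of $\Delta$. The following algorithm is applied to these matrices or to estimates of them.

> **Algorithm 1** (Encoder estimation)
>
> **Require:** real symmetric $D_1,\dots,D_n$, rank $r\ge1$, dimension $m$ with $2r\le m\le p$, and $\delta\in(0,1)$. Set $j=\lfloor(m-2r)/9\rfloor$.
>
> 1. Draw standard real Gaussians $g_i$ and form $A=n^{-1/2}\sum_i g_iD_i$. Let $V_1$ be spanned by its $2r+j$ leading eigenvectors.
> 2. Draw standard complex Gaussians $\xi_i$ and form $Z=n^{-1/2}\sum_i\xi_iQ_{V_1}D_iQ_{V_1}$. Let $V_2$ be spanned by the real and imaginary parts of its $4j$ leading left singular vectors.
> 3. Repeat Steps 1–2 independently $\lceil4\ln(4/\delta)\rceil$ times. **Return** the space $\widehat V=V_1+V_2$ with the smallest value of $\ell(V)=n^{-1}\sum_i\|Q_VD_iQ_V\|_F^2$.

The output has dimension at most $m$. For $m=2r$, Step 2 is empty and each trial is one eigenvalue decomposition.

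To estimate $B$ itself, we take $m=2r$ and use the discarded directions as responses:
$$\widehat B=\text{the $r$ leading eigenvectors of }\ \frac1n\sum_{i=1}^nD_iQ_{\widehat V}D_i. \tag{2}$$

### 2.3 Relationships to Classical Methods

If the noise is isotropic on $V^\perp$ with known variance $\sigma^2$, one may define the loss with $\Delta=H(x)-\sigma^{-2}I$ instead. Theorem 2 below holds unchanged. For Gaussian data with covariance $\Omega\succeq\sigma^2I$, the matrix $A$ is then a multiple of $\Omega^{-1}-\sigma^{-2}I$. Step 1 returns the leading principal components, as in probabilistic PCA (Tipping and Bishop, 1999).

The algebra of the error-free problem is classical. If symmetric matrices vanish as quadratic forms on a common subspace of codimension $r$, every matrix in their span has rank at most $2r$. Conversely, they all vanish as forms on the kernel of any member of maximal rank (Flanders, 1962; see also Fortin and Reutenauer, 2004). Bei et al. (2021) develop the analogy between such subspaces and independent sets in graphs.

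This argument does not survive perturbation, since an arbitrarily small error can give the matrices full rank. The next section supplies a stable version that needs no eigenvalue gap.

## 3 Theoretical Analysis

All proofs are in the Supplement. As in Tian et al. (2025), we compare latent spaces by $\mathrm{dist}(B,\widehat B)=\inf_O\|B-\widehat BO\|_F$, where $O$ ranges over orthogonal matrices. Throughout,
$$\alpha=\frac{m}{m-2r+1}.$$

### 3.1 Theoretical Guarantees with a Known Score

**Theorem 1.** *For arbitrary real symmetric matrices $D_1,\dots,D_n$, with probability at least $1-\delta/4$,*
$$\ell(\widehat V)\le C\alpha^2\min_{\dim V\le r}\ell(V).$$

To pass to the population, we need one assumption.

**Assumption 1.** $\mathbb E\|\Delta\|_F^4\le M^4$.

We allow errors in the input matrices and write $\zeta^2=n^{-1}\sum_i\|D_i-\Delta_i\|_F^2$. With the exact score, $\zeta=0$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*
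$$\mathcal L(\widehat V)\le C\alpha^2\left(\mathcal L_r+\zeta^2+\frac{mM^2}{\sqrt{n\delta}}\right).$$

**Remark 1.** For $m=\lfloor(2+\gamma)r\rfloor$ with $0<\gamma\le1$, we have $\alpha\le3/\gamma$. For $m=2r$, we have $\alpha=2r$. Neither model (1) nor identifiability is assumed. The required sample size is polynomial in $r$ and depends on $p$ only through $M$.

When the model holds, two further conditions give recovery of $B$.

**Assumption 2** (curvature). For some $\kappa>0$ and all unit $u\in\mathbb R^r$, $\ \mathbb E\{\partial_u^2F(z)^\top\Sigma^\dagger\partial_u^2F(z)\}\ge\kappa$.

**Assumption 3** (diversity). For some $\lambda>0$ and all unit $u\in\mathbb R^r$, $\ \sigma_{r+1}[\mathrm{Cov}\{\Sigma^\dagger\partial_uF(z)\}]\ge\lambda$.

Assumption 2 says that the decoder is not affine along any latent direction. It is a quantitative form of the directional nonlinearity of Welch et al. (2024). Assumption 3 says that each tangent vector varies in more than $r$ directions, which requires $p\ge2r+1$. For $r=1$, the two assumptions say that the curve $F$ lies in no line and in no plane, respectively.

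**Theorem 3.** *Suppose (1) holds with twice continuously differentiable links, and Assumption 1 holds. Take $m=2r\le p$ and put $\theta=\|Q_{\widehat V}B\|_2$.*

*(a) If $P$ is real-analytic, $\zeta=0$ and $n\ge2r$, then $\widehat V$ is almost surely an exact encoder.*

*(b) Under Assumption 2, $\theta^4\le\mathcal L(\widehat V)/\kappa$. Hence, with probability at least $1-\delta$,*
$$\theta^4\le\frac{Cr^2}{\kappa}\left(\zeta^2+\frac{rM^2}{\sqrt{n\delta}}\right).$$

*(c) Under Assumption 3, if $n\ge CrM^4/(\lambda^2\delta)$, then with probability at least $1-\delta$ the estimator (2) satisfies*
$$\mathrm{dist}(B,\widehat B)\le C(M^2\theta+M\zeta+\zeta^2)/\lambda .$$

When the hypotheses of all three parts hold, the latent space is recovered exactly from a finite sample, with probability at least $1-\delta$.

We next turn to likelihood. Let $\mathcal K(V)$ be the infimum of $\mathrm{KL}(P\|P_0)$ over all laws $P_0$ for which $V$ is an exact encoder. Let $\mathcal K_r=\inf_{\dim V\le r}\mathcal K(V)$.

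**Assumption 4.** For some $K\ge1$ and all $x,y$, we have $K^{-1}I\preceq H(x)\preceq KI$ and $\|H(x)-H(y)\|_2\le K\|x-y\|$.

**Theorem 4.** *Under Assumption 4 and with $m=2r$, with probability at least $1-\delta$,*
$$\mathcal K(\widehat V)\le Cp^4K^5\left\{\mathcal K_r^{1/6}+\zeta^2+(n\delta)^{-1/2}\right\}.$$

### 3.2 Optimality of the Factor Two

**Theorem 5.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C_0$ such that the following holds for every $\gamma>0$. No randomized polynomial-time algorithm, given $r$, samples and a formula for $\ln P$ up to a constant, solves either task below with probability $2/3$ and with $\dim V\le(2-\gamma)r$.*

*(a) Given that $P$ is analytic, $M\le p^{C_0}$ and $\mathcal L_r=0$, find $V$ with $\mathcal L(V)\le p^{-C_0}$.*

*(b) Given that Assumption 4 holds with $K=2$ and $\mathcal K_r\le e^{-p}$, find $V$ with $\mathcal K(V)\le p^{-C_0}$.*

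*Without the Unique Games Conjecture, the same holds with $\sqrt2-\gamma$ in place of $2-\gamma$.*

For large $p$, Theorems 2 and 4 solve both tasks in polynomial time with $\dim V=2r$.

### 3.3 Theoretical Guarantees with an Unknown Score

A score estimate with inverse polynomial mean squared error is sufficient. Its derivatives need not be accurate.

**Proposition 1.** *Let $t>0$ and $K\ge1$. Let $\hat s$ be fixed independently of the sample, with $\mathbb E\|\hat s(x)-s(x)\|^2\le t^4$. Suppose that $\mathbb E\|s(x)\|^2\le K$ and, for all $k$,*
$$\mathbb E\|s(x+te_k)-s(x)-tH(x)e_k\|^2\le Kt^4 .$$
*Estimate $H(x)$ by the symmetric part of the matrix with columns $\{\hat s(x+te_k)-\hat s(x)\}/t$. Then $\zeta^2\le CpKt^2/\delta$ with probability at least $1-\delta-npt\sqrt K$.*

For polynomial links the full score is unnecessary, and $z$ need not have a density.

**Assumption 5.** The links are polynomials of degree at most $d$, and $\Sigma$ has rank $p-r$. The coefficients of the links, $\|\Sigma^\dagger\|_2$ and $\mathbb E\|x\|^{8d}$ are bounded by $K\ge1$. The Gram matrix of the monomials in $x$ of degree at most $2d$ has smallest eigenvalue at least $1/K$.

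**Theorem 6.** *Suppose (1), Assumption 2 with $\kappa\ge1/K$, and Assumption 5 hold, with $2r\le p$. From $n$ observations alone, one can compute in time polynomial in $n$, $p^d$ and $\ln(1/\delta)$ a space $\widehat V$ of dimension $2r$ such that, with probability at least $1-\delta$,*
$$\|Q_{\widehat V}B\|_2\le(pK)^{C_d}(n\delta)^{-1/8}.$$
*Here $C_d$ depends only on $d$.*

For general links, the score cannot be dispensed with.

**Theorem 7.** *Let $r$ be sufficiently large and $p=16r+1$. Consider any estimator that sees only $n\le5^{r/5}$ observations and returns a space $\widehat V$ of dimension at most $2r$. There is an analytic density satisfying (1), Assumption 1 with $M=r^C$ and Assumption 2 with $\kappa=1$, under which $\|Q_{\widehat V}B\|_2>1/2$ with probability at least $1/2$.*

With the score, polynomially many observations suffice for these same densities, by Theorem 3(b).

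## 4 Discussion and Future Work

With a known score and a Gaussian noise model, the linear encoder of an autoencoder can be learned by spectral steps, without training a decoder. The cost is a doubling of the code, which is unavoidable in general under the hypotheses of Theorem 5.

Several questions remain. We do not know whether the factor $O(r^2)$ at dimension exactly $2r$ can be made constant. The hard instances in Theorem 5 are not required to satisfy Assumption 2, so curvature alone might permit a smaller code. The exponents in Theorems 4 and 6 have not been optimized. Finally, Lemma 1 relies on Gaussian noise with constant covariance, and other noise models call for a different argument.

---

# Supplementary Material

## I Proofs of Main Results

### I.1 Proof of Lemma 1

Suppose $V$ is exact. Since $x$ has a density, $\Sigma$ is positive definite on $V^\perp$. On almost every fiber $\{x:B^\top x=z\}$, the function $-\ln P$ is quadratic with Hessian $\Sigma^\dagger$ and minimizer $F(z)$. This gives $Q_Vs(x)=\Sigma^\dagger\{x-F(z)\}$ almost everywhere. By continuity, $Q_VHQ_V=\Sigma^\dagger$ everywhere.

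Conversely, suppose $Q_VHQ_V=\Lambda$ is constant. Then $-\ln P$ is quadratic with Hessian $\Lambda$ on each fiber. As $P$ is integrable on almost every fiber, $\Lambda$ is positive definite on $V^\perp$. Thus $x$ given $z$ is Gaussian with covariance $\Lambda^\dagger$, and (1) holds with $F(z)=\mathbb E(x\mid z)$. ∎

### I.2 Proof of Theorem 1

We use three lemmas. The first is a matrix analogue of the bound of Spijker (1991) on the length of a rational curve. Its proof uses the classical representation of divided differences as commutators with the Hilbert transform.

**Lemma 2.** *Let $L,L'$ be real symmetric with $\mathrm{rank}\,L'\le k$. For $\rho>0$, put $G(t)=(L+tL'+\mathrm i\rho I)^{-1}$. Then*
$$\int_{-1}^1\|G(t)L'G(t)\|_*\,dt\le\frac{2\pi k}{\rho}.$$

*Proof.* Let $\mathcal T$ be the integral operator on $L^2([-1,1];\mathbb C^p)$ with kernel
$$G(t)L'G(u)=\frac{G(u)-G(t)}{t-u}.$$
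The left side shows that $\mathcal T$ has rank at most $k$. The right side shows that $\mathcal Tf=\pi\{\mathcal H(Gf)-G\mathcal Hf\}$ on $[-1,1]$, where $f$ is extended by zero and $\mathcal H$ is the Hilbert transform. Since $\mathcal H$ is an isometry of $L^2(\mathbb R;\mathbb C^p)$ and $\|G(t)\|_2\le1/\rho$, we get $\|\mathcal T\|\le2\pi/\rho$.

The singular value decomposition of $\mathcal T$ therefore gives
$$G(t)L'G(u)=\sum_{a=1}^{k'}\mu_a\phi_a(t)\psi_a(u)^*,\qquad k'\le k,\quad 0<\mu_a\le2\pi/\rho,$$
with $\phi_a,\psi_a$ of unit $L^2$ norm. These functions lie in the ranges of $\mathcal T$ and $\mathcal T^*$, so they are continuous. The identity thus holds at every point, including $u=t$. By the Cauchy–Schwarz inequality, the integral in the lemma is at most $\sum_a\mu_a\int\|\phi_a\|\|\psi_a\|\le2\pi k/\rho$. ∎

The second lemma shows that the approximate kernel of one random matrix nearly annihilates an independent copy.

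**Lemma 3.** *Let $L,L'$ be independent, identically distributed centered Gaussian elements of a space of real symmetric matrices, all of rank at most $k$. For $\tau>0$, let*
$$\Phi(L,L')=\sup\{\|QL'Q\|_*:\ Q\text{ an orthogonal projector},\ \|LQ\|_2\le\tau\}.$$
*Then $\mathbb E\,\Phi(L,L')\le14k\tau$.*

*Proof.* For $|t|\le1$, the pair
$$L_t=\frac{L+tL'}{\sqrt{1+t^2}},\qquad L_t'=\frac{L'-tL}{\sqrt{1+t^2}}=\sqrt{1+t^2}\,L'-tL_t$$
has the same law as $(L,L')$. Define $G(t)$ as in Lemma 2 with $\rho=\sqrt2\tau$. If $\|L_tQ\|_2\le\tau$, then
$$\|QG(t)^{-1}\|_2^2=\|G(t)^{-1}Q\|_2^2=\|Q\{(L+tL')^2+\rho^2I\}Q\|_2\le4\tau^2 .$$
Hence $\|QL'Q\|_*\le4\tau^2\|G(t)L'G(t)\|_*$. Also $\|QL_tQ\|_*\le k\tau$. It follows that
$$\Phi(L_t,L_t')\le4\sqrt2\,\tau^2\|G(t)L'G(t)\|_*+k\tau .$$
By Lemma 2, the average of the right side over $t\in[-1,1]$ is at most $(4\pi+1)k\tau$. Taking expectations finishes the proof. ∎

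The third lemma rests on a Stein identity for complex weights.

**Lemma 4.** *Let $Z=\sum_i\xi_iS_i$, with $S_i$ real symmetric and $\xi_i$ independent standard complex Gaussians. Let $a,b\ge0$ be integers, and suppose $\mathbb E\,\mathrm{tail}_a(Z)^2\le\beta$ for some $\beta>0$. Let $Q$ project onto the orthogonal complement of the real and imaginary parts of the $a+b$ leading left singular vectors of $Z$. Then, with probability at least $1/2$,*
$$\sum_i\|QS_iQ\|_F^2\le16\beta\left(1+\frac{4a}{b+1}\right).$$

*Proof.* Put $t^2=4\beta/(b+1)$, $R=(ZZ^*+t^2I)^{-1}$ and $\tilde R=(Z^*Z+t^2I)^{-1}$. The Wirtinger derivative of $RZ$ is
$$\frac{\partial(RZ)}{\partial\xi_i}=RS_i(I-Z^*RZ)=t^2RS_i\tilde R .$$
Apply the identity $\mathbb E(\bar\xi_if)=\mathbb E(\partial f/\partial\xi_i)$ to $\mathrm{tr}(Z^*RZ)=\sum_i\bar\xi_i\,\mathrm{tr}(S_iRZ)$. With $W=t^2\sum_i\|R^{1/2}S_i\tilde R^{1/2}\|_F^2$, this gives
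$$\mathbb EW=\mathbb E\sum_l\frac{\sigma_l(Z)^2}{\sigma_l(Z)^2+t^2}\le a+\frac{\beta}{t^2}.$$

By Markov's inequality, with probability at least $1/2$ we have both $W\le4(a+\beta/t^2)$ and $\mathrm{tail}_a(Z)^2\le4\beta$. The second bound gives $\|Z^*Q\|_2\le\sigma_{a+b+1}(Z)\le t$. Since $Z^*=\bar Z$ and $Q$ is real, also $\|ZQ\|_2\le t$. Thus $\|R^{-1/2}Q\|_2^2$ and $\|\tilde R^{-1/2}Q\|_2^2$ are at most $2t^2$, and
$$\sum_i\|QS_iQ\|_F^2\le4t^2W\le16(at^2+\beta).\qquad∎$$

**Proof of Theorem 1.** Let $V_*$ minimize $\ell$ in dimension $r$, and take any $\eta>0$ with $\eta^2\ge\ell(V_*)$. Split $D_i=L_i+E_i$ with $E_i=Q_{V_*}D_iQ_{V_*}$. Every combination of the $L_i$ has the form $\Pi_{V_*}X+Y\Pi_{V_*}$, and so has rank at most $2r$. Correspondingly, write
$$A=L+E,\qquad n^{-1/2}\sum_i\xi_iD_i=L'+E' .$$
Both $\mathbb E\|E\|_F^2$ and $\mathbb E\|E'\|_F^2$ are at most $\eta^2$.

*Step 1.* Let $\tau=4\eta/\sqrt{j+1}$, and let $\tilde L$ be an independent copy of $L$. By Lemma 3 and Markov's inequality, with probability at least $1/2$ the weights $g$ satisfy
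$$\|E\|_F\le2\eta,\qquad\mathbb E\{\Phi(L,\tilde L)\mid g\}\le112\,r\tau. \tag{S1}$$
Fix such $g$. Weyl's inequality gives
$$\|AQ_{V_1}\|_2=\sigma_{2r+j+1}(A)\le\sigma_{j+1}(E)\le\tau/2 .$$
Let $Q_0$ project onto the vectors orthogonal to $V_1$ and to the $j$ leading eigenvectors of $E$. Then $\|LQ_0\|_2\le\tau$, and $Q_{V_1}-Q_0$ has rank at most $j$.

The real and imaginary parts of $\sqrt2L'$ are copies of $L$ independent of $g$. Hence (S1) implies $\mathbb E_\xi\|Q_0L'Q_0\|_*\le Cr\tau$.

Any seminorm $N$ of a standard Gaussian vector satisfies $\mathbb EN^2\le3(\mathbb EN)^2$. Indeed, its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb EN$, and the Gaussian Poincaré inequality bounds its variance. Therefore $\mathbb E_\xi\|Q_0L'Q_0\|_*^2\le Cr^2\tau^2$.

*Step 2.* The matrix $Z$ differs from $Q_0(L'+E')Q_0$ by a matrix of rank at most $2j$. Every matrix $X$ satisfies $\mathrm{tail}_j(X)^2\le\sigma_{j+1}(X)\|X\|_*\le\|X\|_*^2/(j+1)$. Consequently,
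$$\mathrm{tail}_{3j}(Z)\le\frac{\|Q_0L'Q_0\|_*}{\sqrt{j+1}}+\|E'\|_F .$$
Using $j+1\ge(m-2r+1)/9$, we obtain
$$\mathbb E_\xi\,\mathrm{tail}_{3j}(Z)^2\le C\left\{\frac{r^2}{(j+1)^2}+1\right\}\eta^2\le C\alpha^2\eta^2 .$$
Apply Lemma 4 with $S_i=n^{-1/2}Q_{V_1}D_iQ_{V_1}$, $a=3j$ and $b=j$. Since $Q_{V_1+V_2}Q_{V_2}Q_{V_1}=Q_{V_1+V_2}$, it gives $\ell(V_1+V_2)\le C\alpha^2\eta^2$ with conditional probability at least $1/2$.

Each trial thus succeeds with probability at least $1/4$. This remains true as $\eta^2$ decreases to $\ell(V_*)$. All trials fail with probability at most $(3/4)^{4\ln(4/\delta)}\le\delta/4$. ∎

### I.3 Proof of Theorem 2

Each of $\|\Delta\|_F^2$, $\Delta^2$ and $\Delta\otimes\Delta$ has Euclidean norm at most $\|\Delta\|_F^2$. Their sample means therefore have mean squared error at most $M^4/n$. On an event $\mathcal G$ of probability at least $1-\delta/2$, all three errors are at most $M^2\sqrt{6/(n\delta)}$. Now
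$$\|Q_V\Delta Q_V\|_F^2=\|\Delta\|_F^2-2\,\mathrm{tr}(\Pi_V\Delta^2)+\mathrm{tr}(\Pi_V\Delta\Pi_V\Delta),$$
and $\|\Pi_V\|_F^2=\dim V$. Let $\ell_0(V)=n^{-1}\sum_i\|Q_V\Delta_iQ_V\|_F^2$. On $\mathcal G$,
$$\sup_{\dim V\le m}|\ell_0(V)-\mathcal L(V)|\le4mM^2\sqrt{6/(n\delta)}. \tag{S2}$$
The triangle inequality gives $|\sqrt{\ell(V)}-\sqrt{\ell_0(V)}|\le\zeta$ for all $V$. Theorem 1, applied conditionally on the data, then yields
$$\ell_0(\widehat V)\le C\alpha^2\Big\{\min_{\dim V\le r}\ell_0(V)+\zeta^2\Big\}.$$
Combining this with (S2) proves the theorem. ∎

### I.4 Proof of Theorem 3

**(a)** Add an independent copy $\Delta_{n+1}$. For $J\subseteq\{1,\dots,n+1\}$, let $\rho(J)$ be the maximal rank in the span of $\{\Delta_i:i\in J\}$. By Lemma 1, $\rho(J)\le2r$.

The minors of $\sum_{i\in J}g_i\Delta_i$ are polynomials in $g$ whose coefficients are analytic in the observations. Each coefficient vanishes either identically or on a null set. Hence $\rho(J)$ almost surely equals one constant $\rho_0$ for all $J$ of size $2r$. A nonzero minor has degree at most $2r$, so it contains a monomial involving at most $2r$ indices. Therefore $\rho(J)=\rho_0$ whenever $|J|\ge2r$.

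It follows that $A$ almost surely has maximal rank in the span of $\Delta_1,\dots,\Delta_{n+1}$. We now use Flanders' argument. Let $Q$ project onto $\ker A$. For small $t$, the Schur complement of $A+t\Delta_{n+1}$ on $\ker A$ is $tQ\Delta_{n+1}Q+O(t^2)$. By maximality it must vanish, so $Q\Delta_{n+1}Q=0$.

By Fubini's theorem, $\mathcal L(\mathrm{range}\,A)=0$ almost surely. In each trial $V_1$ contains $\mathrm{range}\,A$, so Lemma 1 applies.

**(b)** We have $-\ln P(x)=a(z)+\frac12\{x-F(z)\}^\top\Sigma^\dagger\{x-F(z)\}$ for some function $a$. Differentiating twice gives
$$H(x)=H_0(z)-BYB^\top,\qquad Y=\sum_k(\Sigma^\dagger\epsilon)_k\nabla^2f_k(z),$$
where $H_0$ depends only on $z$ and $\mathbb E(Y\mid z)=0$. For any $V$, let $S=B^\top Q_VB$ have eigenpairs $(\mu_i,u_i)$. Then
$$\mathcal L(V)\ge\mathbb E\|S^{1/2}YS^{1/2}\|_F^2\ge\sum_i\mu_i^2\,\mathbb E(u_i^\top Yu_i)^2\ge\kappa\sum_i\mu_i^2\ge\kappa\|Q_VB\|_2^4 .$$
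The second claim follows from Theorem 2 with $\mathcal L_r=0$.

**(c)** Let $\mathcal N=\mathrm{span}(B)^\perp$. There is a projector $Q_0$ onto a $(p-2r)$-dimensional subspace of $\mathcal N$ with $\|Q_0-Q_{\widehat V}\|_2\le\theta$. If $\theta<1$, take the projection of $\widehat V^\perp$ onto $\mathcal N$. If $\theta=1$, any choice works.

For $v\in\mathcal N$ we have $H(x)v=\Sigma^\dagger v-B\nabla F(z)^\top\Sigma^\dagger v$, so $\Delta v\in\mathrm{span}(B)$. Thus the range of $W_0=n^{-1}\sum_i\Delta_iQ_0\Delta_i$ lies in $\mathrm{span}(B)$. For a unit $u\in\mathbb R^r$, and with $Q_0$ held fixed,
$$(Bu)^\top\mathbb E(\Delta Q_0\Delta)Bu=\mathrm{tr}\big[Q_0\,\mathrm{Cov}\{\Sigma^\dagger\partial_uF(z)\}\big]\ge\lambda,$$
because the range of $Q_0$ has codimension $r$ in $\mathcal N$. In particular, $\lambda\le M^2$.

Write $\Delta Q_0\Delta=\Delta^2-\Delta(I-Q_0)\Delta$. On $\mathcal G$, uniformly in $Q_0$,
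$$\|W_0-\mathbb E(\Delta Q_0\Delta)\|_F\le(1+\sqrt{2r})M^2\sqrt{6/(n\delta)}\le\lambda/2 .$$
Hence $\sigma_r(W_0)\ge\lambda/2$. On the same event, $n^{-1}\sum_i\|\Delta_i\|_F^2\le2M^2$. The matrix $\widehat W$ in (2) therefore satisfies $\|\widehat W-W_0\|_F\le C(M^2\theta+M\zeta+\zeta^2)$.

Theorem 2 of Yu et al. (2015) gives $\mathrm{dist}(B,\widehat B)\le2^{3/2}\|\widehat W-W_0\|_F/\sigma_r(W_0)$, which finishes the proof. ∎

### I.5 Proof of Theorem 4

Under Assumption 4 we may take $M^2=pK^2$. The theorem then follows from Theorem 2 and the next lemma.

**Lemma 5.** *Under Assumption 4, every subspace $V$ satisfies*
$$\mathcal K(V)\le\tfrac12K^2\mathcal L(V),\qquad\mathcal L(V)\le Cp^2K^{5/2}\mathcal K(V)^{1/6}.$$

*Proof.* Write $x=(z,w)\in V\times V^\perp$.

For the first bound, let $\Lambda\succeq K^{-1}I$ be the restriction of $\mathbb EH$ to $V^\perp$. Let $P_0$ keep the law of $z$ and draw $w$ from $\mathcal N\{\mathbb E(w\mid z),\Lambda^{-1}\}$. The difference of the conditional scores,
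$$e=Q_Vs(x)-\Lambda\{w-\mathbb E(w\mid z)\},$$
has conditional mean zero. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives $\mathrm{KL}(P\|P_0)\le\frac K2\mathbb E\|e\|^2$. Each conditional law of $P$ satisfies $\mathrm{Var}f\le K\,\mathbb E\|\nabla_wf\|^2$ (Brascamp and Lieb, 1976). Applying this to the coordinates of $e$ gives $\mathbb E\|e\|^2\le K\mathcal L(V)$.

The second bound is trivial if $\mathcal K(V)\ge1$. Otherwise, take $\nu\in(\mathcal K(V),1)$ and a law $P_0$ with exact encoder $V$ and $\mathrm{KL}(P\|P_0)\le\nu$. We may give $P_0$ the same law of $z$ as $P$. Let $\Lambda$ be its conditional precision, and put $f=\ln(P/P_0)$. By Pinsker's inequality,
$$\mathbb E|f|\le\nu+2\,\mathrm{TV}(P,P_0)\le3\sqrt\nu .$$
For unit vectors $u,v\in V^\perp$ and $t>0$, the Lipschitz bound on $H$ gives
$$|u^\top\{H(x)-\Lambda\}v|\le\frac{|f(x+tu+tv)|+|f(x+tu)|+|f(x+tv)|+|f(x)|}{t^2}+2Kt .$$
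Since $\mathbb E(ss^\top)=\mathbb EH\preceq KI$, translating $P$ by $y$ changes it by at most $\frac12\mathbb E|y^\top s|\le\frac12\sqrt K\|y\|$ in total variation. Truncating each term at $K$ and taking $t=\nu^{1/6}$, we obtain
$$\mathbb E\min\big[|u^\top\{H(x)-\Lambda\}v|,K\big]\le C(\sqrt\nu/t^2+K^{3/2}t)\le CK^{3/2}\nu^{1/6}.$$
As $\|H(x)-H(x')\|_2\le K$, it follows that $\mathbb E(u^\top\Delta v)^2\le CK^{5/2}\nu^{1/6}$. Sum over $u,v$ in an orthonormal basis of $V^\perp$, and let $\nu$ decrease to $\mathcal K(V)$. ∎

### I.6 Proof of Theorem 5

Approximating minimum vertex cover within any constant below $2$ is NP-hard under the Unique Games Conjecture (Khot and Regev, 2008). Within any constant below $\sqrt2$, it is NP-hard unconditionally (Khot et al., 2023).

*Construction.* Take a graph on $N$ vertices, with $N$ large, and number its edges $\{i_k,j_k\}$, $k=1,2,\dots$. Let $p=N+1$, $x=(w,t)\in\mathbb R^N\times\mathbb R$ and $\beta=N^{-10}$. Fix a $C^3$ piecewise polynomial $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put
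$$\psi_a(x)=\beta\sum_k\cos(kt)\,w_{i_k}w_{j_k},\qquad\psi_b(x)=\chi(\|w\|^2/N^2)\,\psi_a(x).$$
Let $P_a$ and $P_b$ be proportional to $\exp(-\|x\|^2/2-\psi_a)$ and $\exp(-\|x\|^2/2-\psi_b)$.

We have $|\psi_a|\le\beta N\|w\|^2$. Both normalizing constants are therefore within a constant factor of the Gaussian one. The density $P_a$ is analytic, and its $M$ is polynomial in $N$. Directional derivatives of $\psi_b$ of order at most three are $O(\beta N^9)$, so $P_b$ satisfies Assumption 4 with $K=2$.

Both laws can be sampled efficiently. For $P_b$, use rejection sampling from a Gaussian. For $P_a$, do this for $t$ and then draw $w$ from its Gaussian conditional law.

*A cover gives an encoder.* Given a vertex cover, let $V$ be spanned by its coordinates and the $t$-axis. No edge joins two remaining coordinates, so under $P_a$ we have $Q_VHQ_V=Q_V$. Thus $V$ is exact for $P_a$. Since $\psi_a=\psi_b$ when $\|w\|\le N$, Gaussian tail bounds give
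$$\mathrm{KL}(P_b\|P_a)=\mathbb E_b(\psi_a-\psi_b)+\ln\mathbb E_be^{\psi_b-\psi_a}\le e^{-cN^2}\le e^{-p}.$$
If the minimum cover has size $k_*$, the promises in (a) and (b) therefore hold with $r=k_*+1$.

*An encoder gives a cover.* Given $V$, let $Q$ be the projector in $\mathbb R^N$ onto $V^\perp\cap\{t=0\}$. Put $q_i=Q_{ii}$ and $S_k=e_{i_k}e_{j_k}^\top+e_{j_k}e_{i_k}^\top$.

On the set $\{\|w\|\le N,\ |t|\le\pi\}$, either density is at least a constant multiple of the standard Gaussian density. There the $w$-block of $H$ equals $I+\beta\sum_k\cos(kt)S_k$. Orthogonality of the cosines gives
$$\mathcal L(V)\ge c\beta^2\sum_k\|QS_kQ\|_F^2\ge c\beta^2\sum_kq_{i_k}q_{j_k}.$$
If $\mathcal L(V)\le N^{-23}$, the set $U=\{i:q_i<1/(2N)\}$ is consequently a vertex cover. Moreover,
$$\dim V\ge\sum_i(1-q_i)\ge|U|-\tfrac12,$$
so $|U|\le\dim V$.

For large $C_0$, a solution of task (a) satisfies $\mathcal L(V)\le N^{-23}$. By Lemma 5, so does a solution of task (b). Run the supposed algorithm for every $r$ and keep the smallest valid cover. Its size is at most $(2-\gamma)(k_*+1)$, which is at most $(2-\gamma/2)k_*$ when $k_*\ge4/\gamma$. Smaller covers are found by enumeration. All margins are inverse polynomial, so polynomial precision suffices. This contradicts the hardness of vertex cover, and the argument for $\sqrt2$ is identical. ∎

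## II Proofs for an Unknown Score

### II.1 Proof of Proposition 1

The law of $x+te_k$ is within $\frac t2\mathbb E|s_k|\le t\sqrt K/2$ of $P$ in total variation. Couple each of the $2np$ shifted points with a point of law $P$. All pairs agree except with probability $npt\sqrt K$.

Evaluate $\hat s-s$ at the coupled points. The error in each column of the estimate of $H$ then has second moment at most $C(t^4/t^2+Kt^2)\le CKt^2$. Symmetrization does not increase the Frobenius error. Summing over columns and applying Markov's inequality proves the claim. ∎

### II.2 Proof of Theorem 6

Here $\lesssim$ hides factors $(pK)^{C_d}$, and polynomials carry the Euclidean norm of their coefficients. For degree at most $2d$, this norm is equivalent to the $L^2$ norm up to such factors. Put $\omega=(n\delta)^{-1/2}$. We may assume that $\omega$ is below any fixed power of $1/(pK)$, since otherwise the claim is trivial.

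*The estimator.* For $k\in\{d,2d\}$, let $s^{(k)}$ be the vector of polynomials of degree at most $k$ that solves the score matching equations (Hyvärinen, 2005)
$$\mathbb E\{s^{(k)}(x)\phi(x)\}=\mathbb E\nabla\phi(x)\quad\text{for all polynomials $\phi$ of degree at most }k .$$
Consider the list of matrices consisting of

- the coefficients of all nonconstant monomials in the symmetric part of $\nabla s^{(d)}$;
- the matrix $R=\mathbb E\{(s^{(2d)}-s^{(d)})(s^{(2d)}-s^{(d)})^\top\}$.

These are computed from moments of order at most $4d$ by inverting Gram matrices. By Chebyshev's inequality and Assumption 5, their sample versions have error $\lesssim\omega$ with probability at least $1-\delta/2$. Apply Algorithm 1 to the sample versions, with $m=2r$.

*The true encoder has small loss.* For $v\perp\mathrm{span}(B)$, put $h_v(x)=v^\top\Sigma^\dagger\{x-F(B^\top x)\}$. Gaussian integration by parts given $z$ yields
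$$\mathbb E\{(\partial_v-h_v)\phi\}=0,\qquad\deg\phi\le2d. \tag{S3}$$
Hence $v^\top s^{(d)}=v^\top s^{(2d)}=h_v$. Also, $\partial_vh_v$ is constant. Every matrix in the population list therefore vanishes as a quadratic form on $\mathrm{span}(B)^\perp$. By Theorem 1, every matrix $D$ in that list satisfies $\|Q_{\widehat V}DQ_{\widehat V}\|_F\lesssim\omega$.

*Containment.* Take a unit vector $u\perp\widehat V$ and put $g=u^\top s^{(d)}$. The nonconstant part of $\partial_ug$ has norm $\lesssim\omega$. Since $u^\top Ru\lesssim\omega$,
$$|\mathbb E\{(\partial_u-g)\phi\}|=|\mathbb E\{(u^\top s^{(2d)}-g)\phi\}|\lesssim\sqrt\omega\,\|\phi\|,\qquad\deg\phi\le2d. \tag{S4}$$

Let $v=\Sigma^{1/2}e_k$. The commutator of $\partial_v-h_v$ and $\partial_u-g$ is multiplication by $f=\partial_uh_v-\partial_vg$, a polynomial of degree at most $d-1$. Apply this commutator to $f$ itself. By (S3) and (S4),
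$$\mathbb Ef^2=\mathbb E\{(\partial_v-h_v)(\partial_u-g)f\}-\mathbb E\{(\partial_u-g)(\partial_v-h_v)f\}\lesssim\sqrt\omega\,\|f\| .$$
Thus $\|f\|\lesssim\sqrt\omega$. It follows that $\partial_u^2h_v=\partial_uf+\partial_v\partial_ug$ has norm $\lesssim\sqrt\omega$. Summing over $k$ and using Assumption 2 gives
$$\kappa\|B^\top u\|^4\le\sum_k\mathbb E\big(\partial_u^2h_{\Sigma^{1/2}e_k}\big)^2\lesssim\omega .$$
Taking the supremum over $u$ completes the proof. ∎

### II.3 Proof of Theorem 7

*A random model.* Let $h$ be a centered Gaussian field on $\mathbb R^r$ with covariance $\exp(-\|z-z'\|^2/2)$. Its paths are almost surely analytic. Independently, let $B$ be a uniformly random orthonormal $r$-frame in the first $p-1$ coordinates. Let these coordinates of $x$ be standard Gaussian, and let $x_p$ be $h(B^\top x)$ plus independent standard Gaussian noise. Then (1) holds with $\Sigma=I-BB^\top$.

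*The assumptions hold with high probability.* The average of $\mathbb E\|\Delta\|_F^4$ over $h$ is bounded by a polynomial in $r$. So Assumption 1 holds with $M=r^C$ with probability $1-o(1)$.

The quartic form $u\mapsto\mathbb E_z(\partial_u^2h)^2$ has mean $3\|u\|^4$. By Wick's formula, each of its $r^4$ coefficients has variance at most
$$C\,\mathbb E\big\{(1+\|z-z'\|)^8e^{-\|z-z'\|^2}\big\}\le C\,\mathbb Ee^{-\|z-z'\|^2/2}=C\,3^{-r/2}.$$
Hence Assumption 2 holds with $\kappa=1$ with probability $1-o(1)$.

*The sample is nearly independent of $B$.* Condition on $B$ and on the first $p-1$ coordinates of all observations. The vector of last coordinates has law $\mathcal N(0,2I+R)$. Here $R\succeq-I$ has zero diagonal and off-diagonal entries $\exp(-\|z_i-z_k\|^2/2)$.

The divergence of this law from $\mathcal N(0,2I)$ is at most $\|R\|_F^2/8$, and
$$\mathbb E\|R\|_F^2\le n^25^{-r/2}=o(1).$$
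By Pinsker's inequality, the joint law of $B$ and the data is within $o(1)$ in total variation of a law under which they are independent.

Under independence, $\mathbb E\|\Pi_{\widehat V}B\|_F^2\le2r^2/(p-1)=r/8$. The event $\|Q_{\widehat V}B\|_2\le1/2$ forces $\|\Pi_{\widehat V}B\|_F^2\ge3r/4$, so it has probability at most $1/6$. Under the random model, its probability is thus at most $1/6+o(1)$. Some pair $(h,B)$ satisfying both assumptions therefore makes this probability at most $1/2$. ∎
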